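# Worst-Case Rates of Incremental Constraint Projection: Two Sets Versus Three

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how fast the incremental constraint projection method of Wang and Bertsekas can be made by choosing its stepsizes, relaxation parameters, and constraint order. The mapping is assumed strongly monotone, Lipschitz continuous, and exactly evaluated, and the constraint sets are assumed linearly regular with constant $\eta$. For two closed convex sets, alternating reflections improve the squared error from $O(\eta/k)$ to $O(\eta/k^2)$. For three sets, we show that $\eta/k$ is the best worst-case order. For every $k\ge\eta\ge2$, we construct a unit-scale best approximation problem with three polyhedral cones in $\Re^4$ on which every $k$-step run from the point being approximated has squared error $\Omega(\eta/k)$. This holds for all stepsizes in $[0,1]$, all nonnegative relaxations, and all orders, even if they are chosen with knowledge of the solution. For two sets, the worst-case speedup is lost if the relaxations stay below a constant smaller than 2. It is also lost under random sampling with deterministic stepsizes in $[0,1]$ and relaxations in $[0,2]$.

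**Key words:** variational inequalities, incremental projection, reflection, best approximation, acceleration, lower bounds.

## 1 Introduction

Let $X_1,\ldots,X_m\subset\Re^n$ be closed convex sets with nonempty intersection $X$, and let $F:\Re^n\mapsto\Re^n$ be strongly monotone and Lipschitz continuous. We consider the variational inequality (VI) of finding $x^*\in X$ with

$$F(x^*)'(x-x^*)\ge0,\qquad\forall\,x\in X.\tag{1}$$

The classical projection method solves it at a linear rate, but has to project on $X$. Wang and Bertsekas [WaB15] replace this operation by a relaxed projection on a single set. When $F$ is evaluated exactly, their method reads

$$z_k=x_k-\alpha_kF(x_k),\qquad x_{k+1}=z_k-\beta_k(z_k-\Pi_{w_k}z_k),\tag{2}$$

where $\Pi_i$ is the projection on $X_i$. The method updates one vector in place and stores no multipliers.

This simplicity costs speed. Under linear regularity, the estimates of [WaB15] give a squared error of order $1/k$ for stepsizes of order $1/k$. They contain the factor $1/(\beta_k(2-\beta_k))$, so they exclude the reflection $\beta_k=2$, and they favor a random order over a cyclic one. However, iteration (2) has three free sequences, and for gradient descent a choice of stepsizes alone can improve the order of convergence [AlP25]. This raises the question of how close to $x^*$ iteration (2) can get in $k$ steps.

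We find that the answer depends on whether there are more than two sets. Let $\eta$ be the linear regularity constant. The lower bounds below concern best approximation problems, $F(x)=x-a$, with $x_0=a$, $\|a-x^*\|\le1$, $\alpha_k\in[0,1]$, and $\beta_k\ge0$. For brevity we take $k\ge\eta\ge2$.

- For $m=2$, alternating reflections give a squared error $O(\eta/k^2)$, and no linear-span method has a better worst-case order (Props. 1 and 2).
- For $m\ge3$, there are problems in $\Re^4$ on which all points reachable in $k$ steps have squared error $\Omega(\eta/k)$. The most distant constraint rule attains this order. A single problem gives $\Omega(\eta/(k\log^2k))$ for all $k$ at once (Props. 3 and 4).
- For $m=2$, the worst-case squared error is $\Omega(1/k)$ if $\beta_k\le2-\epsilon$ for a fixed $\epsilon>0$. The same is true in expectation for random sampling with deterministic $\alpha_k$ and $\beta_k\le2$ (Prop. 5). In this setting the cyclic order therefore has a better exponent than the random one.

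The second statement is the main result. Its proof hides no information from the algorithm, so it covers line searches, adaptive relaxations, and adaptive constraint selection rules such as those suggested in [WaB15, Section 3.3]. It rests on an inequality for the median of three coordinates that holds along every run.

Iteration (2) is related to Halpern's method for best approximation [Bau96] and to hybrid steepest descent [Yam01]. Upper bounds for methods of this kind appear in [WaB16], [WCLG15], [ChN24], and [BGBS26]. For general linearly regular sets, the best uniform bound on the squared error that we know of for these methods is $O(1/k)$. The usual statistical lower bound does not explain this rate, since $F$ is exact. Neither does an oracle lower bound: for fixed $m$, methods that keep additional vectors attain $O(1/k^2)$, for example the accelerated primal-dual method [ChP11] for best approximation.

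Two lines of work on operator splitting are closest to ours. The first is Peaceman–Rachford splitting [LiM79], in which a reflected point carries a multiplier from one step to the next. We borrow this mechanism for Prop. 1. Aragón Artacho and Campoy [ArC18] use modified reflections for best approximation. Davis and Yin [DaY17] obtain $O(1/k^2)$ under strong monotonicity for a different iteration with two resolvents and a forward step. Thus the rate in Prop. 1 is known for other algorithms, and its content is that (2) attains it without modification.

The second is the theorem of Ryu [Ryu20] that resolvents and linear combinations cannot encode the zeros of three general monotone operators as fixed points without enlarging the space; see also [MaT23]. That theorem concerns exact stationary encodings. It gives no rate, and does not apply to (2), which converges for every $m$ with suitable diminishing stepsizes. Our lower bound is quantitative, allows time-varying and problem-dependent parameters, and uses only projections on cones. Ryu's model allows temporary vectors within an iteration, so neither result contains the other.

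Section 2 collects assumptions and basic estimates. Sections 3 and 4 treat two and three sets, respectively. Section 5 shows that both the reflections and the order matter for two sets.

A prime denotes transposition, and $\|\cdot\|$ and $\|\cdot\|_\infty$ are the Euclidean and maximum norms. We write $\Pi$ for the projection on $X$, and $\mathrm d(x)=\|x-\Pi x\|$. The symbols $c$ and $C$ denote positive absolute constants, which we do not optimize.

## 2 Assumptions and Preliminaries

We use the assumptions of [WaB15], specialized to an exactly evaluated mapping.

**Assumption 1** *There are $\sigma,L>0$ such that for all $x,y\in\Re^n$,*

$$(F(x)-F(y))'(x-y)\ge\sigma\|x-y\|^2,\qquad\|F(x)-F(y)\|\le L\|x-y\|.$$

**Assumption 2** *There is $\eta>0$ such that $\mathrm d^2(x)\le\eta\max_i\|x-\Pi_ix\|^2$ for all $x\in\Re^n$.*

Let $B=\|F(x^*)\|$. Applying Eq. (1) at $\Pi x$ gives

$$-F(x^*)'(x-x^*)\le B\,\mathrm d(x),\qquad\forall\,x\in\Re^n.\tag{3}$$

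All our upper bounds use the stepsizes

$$\alpha_k=\frac4{\sigma T_k},\qquad T_k=k+k_0,\qquad k_0=\frac{4L^2}{\sigma^2}\ge4.\tag{4}$$

For $k\ge0$ we have $\alpha_k\le\sigma/L^2$, so Assumption 1 yields

$$\big\|x-y-\alpha_k(F(x)-F(y))\big\|^2\le\Big(1-\frac4{T_k}\Big)\|x-y\|^2\le\Big(1-\frac2{T_k}\Big)^2\|x-y\|^2.\tag{5}$$

For the lower bounds, let $\mathcal P_m(\eta)$ be the class of problems, in any finite dimension, with $m$ sets satisfying Assumption 2 and with $F(x)=x-a$, where $\mathrm d(a)\le1$. Here $\sigma=L=1$, $x^*=\Pi a$, and $B\le1$. An *admissible run* on such a problem is any sequence generated by (2) with

$$x_0=a,\qquad\alpha_k\in[0,1],\qquad\beta_k\ge0,\qquad w_k\in\{1,\ldots,m\}.$$

These ranges contain those of [WaB15].

**Lemma 1** *Let $A\ge0$, and let $\Delta_k\ge0$ satisfy*

$$\Delta_{k+1}\le\Big(1-\frac2{T_k}\Big)\Delta_k+\frac A{T_{k-1}T_k},\qquad0\le k<N.$$

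*Then $\Delta_N\le(k_0/T_N)^2\Delta_0+A/T_N$.*

*Proof.* Multiplying by $T_{k-1}T_k$ and summing gives $T_{N-2}T_{N-1}\Delta_N\le T_{-2}T_{-1}\Delta_0+NA$. We have $T_{-j}/T_{N-j}\le k_0/T_N$ for $j=1,2$. Also $NT_N\le(T_N-4)T_N\le T_{N-2}T_{N-1}$. ■

The next lemma is a standard estimate for the quadratic penalty. For $h>0$, let $u$ be the unique solution of the strongly monotone equation

$$F(u)+\sum_{i=1}^m\nu_i=0,\qquad\nu_i=\frac{u-\Pi_iu}h,\tag{6}$$

and put $\nu=\max_i\|\nu_i\|$.

**Lemma 2** *Under Assumption 1, $u\to x^*$ and $h\nu^2\to0$ as $h\downarrow0$. If Assumption 2 also holds, then*

$$\nu\le B\sqrt\eta,\qquad\|u-x^*\|^2\le\frac{h\eta B^2}{4\sigma}.$$

*Proof.* Since $x^*\in X_i$, we have $\nu_i'(u-x^*)\ge h\|\nu_i\|^2$. Taking the inner product of Eq. (6) with $u-x^*$ and using Eq. (3), we obtain

$$\sigma\|u-x^*\|^2+h\nu^2\le B\,\mathrm d(u).\tag{7}$$

As $\mathrm d(u)\le\|u-x^*\|$, both $u$ and $h\nu^2$ are bounded. Hence $\|u-\Pi_iu\|\le h\nu\to0$, so all limit points of $u$ lie in $X$ and $\mathrm d(u)\to0$. Equation (7) now gives the first assertion. Under Assumption 2, its right side is at most $B\sqrt\eta\,h\nu$, which gives both bounds. ■

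Our benchmark is the most distant constraint rule of [WaB15, Section 3.3], here applied at $z_k$.

**Lemma 3** *Let Assumptions 1 and 2 hold. Use the stepsizes (4), $\beta_k=1$, and $w_k\in\arg\max_i\|z_k-\Pi_iz_k\|$. Then*

$$\|x_k-x^*\|^2\le\frac{k_0^2}{T_k^2}\|x_0-x^*\|^2+\frac{16\eta B^2}{\sigma^2T_k}.$$

*Proof.* By Eqs. (3) and (5),

$$\begin{aligned}\|z_k-x^*\|^2&\le\|z_k-x^*+\alpha_kF(x^*)\|^2-2\alpha_kF(x^*)'(z_k-x^*)\\&\le(1-4/T_k)\|x_k-x^*\|^2+2\alpha_kB\,\mathrm d(z_k).\end{aligned}$$

The projection reduces the squared distance to $x^*$ by at least $\mathrm d^2(z_k)/\eta$. Since $2\alpha_kBd-d^2/\eta\le\eta B^2\alpha_k^2$ for all $d$, Lemma 1 applies. ■

## 3 Convergence Rate for Two Sets

Suppose that $-F(x^*)=\nu_1+\nu_2$, with $\nu_i$ normal to $X_i$ at $x^*$. Reflection in $X_1$ maps $x^*+\alpha\nu_1$ to $x^*-\alpha\nu_1$. Adding $-\alpha F(x^*)$ then gives $x^*+\alpha\nu_2$, whose projection on $X_2$ is again $x^*$. We will compare the algorithm with an orbit of this kind.

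### 3.1 Alternating Reflections

**Proposition 1 (Convergence Rate of Alternating Reflections)** *Let $m=2$ and let Assumption 1 hold. Use the stepsizes (4) and $\beta_k=2$, and let $w_k$ alternate between 1 and 2. Then $x_k\to x^*$. If Assumption 2 also holds, then*

$$\|x_k-x^*\|\le\frac{k_0^2}{T_k^2}\|x_0-x^*\|+\frac{36LB\sqrt\eta}{\sigma^2T_k},\qquad\forall\,k\ge0.$$

*Proof.* Fix $N\ge1$, and define $u,\nu_1,\nu_2$ by Eq. (6) with $h=L/(\sigma^2T_N^2)$. For $k\ge0$, let $i=w_k$ and let $j$ be the other index. Set

$$\hat x_k=\Pi_ju-\alpha_{k-1}\nu_j,\qquad\hat z_k=\Pi_iu+\alpha_k\nu_i,$$

where $\alpha_{-1}$ is also given by Eq. (4). Since $\nu_i$ is normal to $X_i$ at $\Pi_iu$, we have

$$2\Pi_i\hat z_k-\hat z_k=\hat x_{k+1}.\tag{8}$$

For $0\le k\le N$ we have $h\le1/(4\sigma T_k)$ and $\alpha_{k-1}\le16/(3\sigma T_k)$, so

$$\|\hat x_k-u\|\le(h+\alpha_{k-1})\nu\le\frac{6\nu}{\sigma T_k}.\tag{9}$$

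Equation (6) gives

$$\hat x_k-\alpha_kF(\hat x_k)-\hat z_k=h(\nu_i-\nu_j)+(\alpha_k-\alpha_{k-1})\nu_j-\alpha_k\big(F(\hat x_k)-F(u)\big).$$

Since $\alpha_kL\le1$, for $k<N$ the norm of this vector is at most

$$3h\nu+\frac{(4\sigma+16L)\nu}{\sigma^2T_{k-1}T_k}\le\frac{23L\nu}{\sigma^2T_{k-1}T_k}.$$

The map $2\Pi_i-I$ is nonexpansive. By Eqs. (5) and (8), Lemma 1 therefore applies to $\Delta_k=\|x_k-\hat x_k\|$ with $A=23L\nu/\sigma^2$. Using Eq. (9) at $k=0$ and $k=N$, we obtain

$$\|x_N-x^*\|\le\frac{k_0^2}{T_N^2}\|x_0-x^*\|+2\|u-x^*\|+\frac{35L\nu}{\sigma^2T_N}.$$

The last term is a fixed multiple of $\sqrt h\,\nu$. Both assertions now follow from Lemma 2. ■

### 3.2 Optimality of the Rate

A *linear-span method* for $\mathcal P_2(\eta)$ is one in which every point that is projected, as well as the output, is a linear combination of $a$ and the projections already computed. Admissible runs are of this type. We adapt the chain construction of Nesterov [Nes04], as used for proximal oracles by Woodworth and Srebro [WoS16]. An additional coordinate keeps the regularity constant fixed as the chain grows.

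**Proposition 2 (Lower Bound for Two Sets)** *For every $\eta\ge2$ and $k\ge1$, there is a problem in $\mathcal P_2(\eta)$ on which every linear-span method using $k$ projections has squared error at least $\frac1{256}\min\{1,\eta/k^2\}$.*

*Proof.* Let

$$\theta=\sqrt{2/\eta},\qquad N=2k,\qquad\delta=\frac1{4\sqrt N}\min\Big\{1,\frac1{\theta N}\Big\}.$$

Write $x=(t,s_1,\ldots,s_N)$, and let $s_0$ denote the constant $\delta$. Take $a=(1/2,0,\ldots,0)$ and

$$X_i=\Big\{x\ \Big|\ \theta t+\Big(\tfrac12\sum_{j\equiv i\ (\mathrm{mod}\ 2)}(s_j-s_{j-1})^2\Big)^{1/2}\le0\Big\},\qquad i=1,2,$$

where $1\le j\le N$. Each constraint function is $\sqrt2$-Lipschitz, and decreases at rate $\theta$ when $t$ decreases. Hence Assumption 2 holds with constant $2/\theta^2=\eta$.

We claim that the solution is $x^*=(0,\delta,\ldots,\delta)$. This point is feasible. Every $x\in X$ has $t\le0$ and $\sum_j(s_j-s_{j-1})^2\le4\theta^2t^2$, so $|s_j-\delta|\le2\theta\sqrt N|t|$. Thus

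$$(a-x^*)'(x-x^*)\le-|t|/2+2\delta\theta N^{3/2}|t|\le0,$$

which proves the claim. Also $\|a-x^*\|^2=1/4+N\delta^2\le1$.

Let $E_l$ be the subspace on which $s_j=0$ for all $j>l$. The constraint defining $X_i$ couples disjoint pairs $(s_{j-1},s_j)$. For $z\in E_l$, modify $\Pi_iz$ by setting to zero every such pair with $j-1>l$, and every unpaired coordinate with index above $l$. The new point is in $X_i$ and is no farther from $z$, so it equals $\Pi_iz$. Therefore $\Pi_iE_l\subset E_{l+1}$.

Since $a\in E_0$, the output lies in $E_k$. Its squared error is at least $k\delta^2=\frac1{32}\min\{1,\eta/(8k^2)\}$. ■

### 3.3 Extensions

Proposition 1 also covers many constraints if they form two groups, each consisting of constraints on disjoint sets of variables. Examples are constraints on the rows and on the columns of a matrix, and constraints on consecutive pairs of variables. The reflection in the intersection of a group is the composition of the individual reflections. It is therefore carried out by (2) with zero stepsizes inside the group, and $k$ in Prop. 1 then counts groups.

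Suppose next that $F(x_k)$ is replaced by a conditionally unbiased sample with conditional variance at most $V^2$. Let $\Delta_k$ be the mean squared distance between the sampled and the exact runs of Prop. 1 from the same point. Nonexpansiveness and Eq. (5) give $\Delta_{k+1}\le(1-4/T_k)\Delta_k+\alpha_k^2V^2$, so $\Delta_k\le16V^2/(\sigma^2T_k)$ by Lemma 1. Thus the term of order $1/k$ in the resulting mean squared error bound involves neither $\eta$ nor $B$.

## 4 Convergence Rate for Three or More Sets

To motivate the construction, consider the constraints $u_i\le0$ in $\Re^3$, and a function step that adds $\alpha(1,1,1)$. This step raises the median of the coordinates by $\alpha$. If the projection of a point on one of the sets is the solution $0$, then two of its coordinates vanish, and no relaxation of that projection changes the median. The method must therefore use projections that land elsewhere. We will bend the sets so that such projections also move a fourth coordinate, always in the same direction.

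### 4.1 A Family of Cones

We include the case $m=2$ for use in Section 5. Fix

$$m\in\{2,3\},\qquad\eta\ge2,\qquad\theta=\sqrt{2/\eta},\qquad\epsilon\in(0,1],\qquad\kappa=\epsilon/200.$$

Let $\psi:[0,\kappa]\mapsto\Re$ be convex and continuously differentiable, with $\psi(0)=0$, $\psi>0$ on $(0,\kappa]$, and derivative $\dot\psi\le1$.

We work in the $(m+1)$-dimensional Euclidean space of points

$$x=(y,t,s),\qquad y\in\Re^m,\quad\textstyle\sum_iy_i=0,\quad t,s\in\Re.$$

Let $b_i$ be the $i$th unit vector of $\Re^m$ minus $(1/m,\ldots,1/m)$. Put $g_i=(b_i,\theta,0)$, so that $g_i'x=y_i+\theta t$, and let $q(x)=\max_j|g_j'x|$. Define

$$X_i=\big\{x\mid g_i'x+\xi\,q(x)\le\psi(\xi)\,s,\ \ \forall\,\xi\in[0,\kappa]\big\},\qquad a=(0,1,0).\tag{10}$$

These are closed convex cones, and they are polyhedral if $\psi$ is linear.

**Lemma 4** *Problem (10) belongs to $\mathcal P_m(\eta)$, and its solution is $x^*=0$.*

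*Proof.* Adding the inequalities with $\xi=0$ shows that $a'x=t\le0$ on $X$. Hence $\Pi a=0$ and $\mathrm d(a)=1$.

Let $G_i(x)=\max_\xi\{g_i'x+\xi q(x)-\psi(\xi)s\}$. Since $\|g_j\|\le\sqrt{5/3}$, this function is Lipschitz continuous with constant $(1+\kappa)\sqrt{5/3}+\kappa<1.31$. Decreasing $t$ decreases every $G_i$ at rate at least $(1-\kappa)\theta$. Therefore

$$\mathrm d(x)\le\frac{1.31}{(1-\kappa)\theta}\max_i\|x-\Pi_ix\|\le\sqrt\eta\,\max_i\|x-\Pi_ix\|.\qquad■$$

The next lemma says that a projection either increases $s$ at a definite rate, or starts from a point whose $y$-component is nearly a nonnegative multiple of $b_i$.

**Lemma 5** *Fix $\xi_0\in(0,\kappa]$. Let $z=(y,t,s)$ with $s\ge0$, and put $W=2\dot\psi(\xi_0)s$. For each $i$ we can write*

$$z-\Pi_iz=r\big(g_i+v-(0,0,\lambda)\big),\qquad r\ge0,\quad v\in\kappa\,\mathrm{conv}\{\pm g_j\},\quad0\le\lambda\le\kappa,\tag{11}$$

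*in such a way that either $\lambda\ge\psi(\xi_0)$, or*

$$q(\Pi_iz)\le W/2+\kappa r\qquad\text{and}\qquad\|y-rb_i\|_\infty\le W+3\kappa r.\tag{12}$$

*Proof.* If $z\in X_i$, take $r=0$, $v=0$, and $\lambda=\kappa$. Otherwise let $p=\Pi_iz=(y_p,t_p,s_p)$. The cone $X_i$ is the polar of the compact set of vectors

$$g_i\pm\xi g_j-(0,0,\psi(\xi)),\qquad\xi\in[0,\kappa],\quad j=1,\ldots,m.$$

Their $t$-components are at least $(1-\kappa)\theta>0$, so they generate a closed convex cone. By Moreau's decomposition, $z-p$ is a positive multiple of a finite convex combination of these vectors, each of them orthogonal to $p$. This gives Eq. (11).

If all vectors in the combination have $\xi\ge\xi_0$, then $\lambda\ge\psi(\xi_0)$. Otherwise one of them has $\xi<\xi_0$. Its orthogonality to $p$, together with $p\in X_i$, gives

$$g_i'p+\xi q(p)-\psi(\xi)s_p\ \ge\ 0\ \ge\ g_i'p+\xi_0q(p)-\psi(\xi_0)s_p.$$

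Since $s_p=s+r\lambda\ge0$ and $\psi$ is convex, it follows that

$$q(p)\le\dot\psi(\xi_0)s_p\le W/2+\kappa r.$$

The $j$th coordinate of $y_p$ is $g_j'p-\frac1m\sum_lg_l'p$, so $\|y_p\|_\infty\le2q(p)$. By Eq. (11), $\|y-rb_i-y_p\|_\infty\le\kappa r$, and Eq. (12) follows. ■

We call the index $i$ *costly* at $z$ if $\lambda\ge\psi(\xi_0)$, and *aligned* otherwise. From Eq. (12),

$$i\text{ aligned and }r>10W\quad\Longrightarrow\quad\|y-rb_i\|_\infty<r/6.\tag{13}$$

In that case $y_i$ is the only positive coordinate of $y$. Hence, at a given $z$, at most one index is aligned with $r>10W$.

### 4.2 The Reachable Points

Let $y_{(2)}$ be the second largest coordinate of $y$, which for $m=3$ is the median. We consider three cases, each with its own function $\Phi$.

| Case | Parameters | Relaxations | $\Phi(y)$ |
|---|---|---|---|
| A | $m=3$, $\epsilon=1$ | $\beta\ge0$ | $y_{(2)}$ |
| B | $m=3$, $\epsilon=1$ | $0\le\beta\le2$ | $\min\{y_{(2)},0\}$ |
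| C | $m=2$ | $0\le\beta\le2-\epsilon$ | $y_{(2)}$ |

In all cases $\Phi$ is positively homogeneous and 1-Lipschitz in the maximum norm. In cases B and C it is nonpositive.

For real $\tau$, the value $\Phi(\tau b_i)$ is $-\tau/3$, $-\max\{\tau,0\}/3$, and $-|\tau|/2$ in the three cases. Consequently, for $r\ge0$ and $\mu=\beta r$,

$$\Phi\big((r-\mu)b_i\big)-\Phi(rb_i)\ge\epsilon\mu/6.\tag{14}$$

Indeed, the left side equals $\mu/3$, $\min\{r,\mu\}/3$, and $\min\{\mu,2r-\mu\}/2$, respectively. For $m=2$ and $\beta=2$ it is zero, which is why the argument below does not conflict with Prop. 1.

**Lemma 6** *Consider an admissible run on problem (10) in case A, B, or C. Let $k\ge1$, $\xi_0\in(0,\kappa]$, and*

$$K=\frac1{\psi(\xi_0)}+6k\,\dot\psi(\xi_0).$$

*Then every $x\in\{x_0,\ldots,x_k\}$ satisfies*

$$\|x\|\ge\big(1+22\,\theta K/\epsilon\big)^{-1}.\tag{15}$$

*In cases B and C, the same holds for all convex combinations of these points.*

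*Proof.* Consider a constraint step from $z=(y,t,s)$, $s\ge0$, to

$$x^+=(y^+,t^+,s^+)=z-\beta(z-\Pi_iz).$$

With the notation of Lemma 5 and $\mu=\beta r$, we have

$$\|y^+-(y-\mu b_i)\|_\infty\le\kappa\mu,\qquad t-t^+\le(1+\kappa)\theta\mu,\qquad s^+=s+\lambda\mu\ge s.\tag{16}$$

We claim that

$$\Phi(y^+)-\Phi(y)+\frac{s^+-s}{\psi(\xi_0)}\ge\frac{\epsilon\mu}{10}-3W.\tag{17}$$

If $i$ is costly, the fraction on the left is at least $\mu$. Since $\Phi$ changes by at most $(2/3+\kappa)\mu$, Eq. (17) holds.

If $i$ is aligned, Eqs. (12), (14), and (16) give

$$\Phi(y^+)-\Phi(y)\ge\epsilon\mu/6-2W-6\kappa r-\kappa\mu.$$

This implies Eq. (17) when $r\le2\mu$, because $\epsilon/6-13\kappa\ge\epsilon/10$. It also does so when $r\le10W$, because then $6\kappa r\le W$.

There remains the aligned case with $r>2\mu$ and $r>10W$. By Eq. (13), $\|y-rb_i\|_\infty<(r-\mu)/3$. Hence both $y$ and $y-\mu b_i$ have a positive $i$th coordinate and negative other coordinates. At both points, $\Phi$ is the largest of those other coordinates, so $\Phi(y-\mu b_i)-\Phi(y)=\mu/m$. Thus $\Phi(y^+)-\Phi(y)\ge(1/3-\kappa)\mu$, and the claim is proved.

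Now define

$$H_j(x)=\Phi(y)+\Big(\frac1{\psi(\xi_0)}+6j\,\dot\psi(\xi_0)\Big)s-\frac{\epsilon(1-t)}{11\theta}.$$

We have $(1+\kappa)/11\le1/10$ and $3W=6\dot\psi(\xi_0)s$. Equations (16) and (17) therefore give $H_{j+1}(x^+)\ge H_j(z)$.

A function step multiplies $y$, $1-t$, and $s$ by the common factor $1-\alpha_j\ge0$. It follows that $s\ge0$ throughout the run, and that

$$H_{j+1}(x_{j+1})\ge H_j(z_j)=(1-\alpha_j)H_j(x_j).$$

Since $H_0(a)=0$, induction gives $H_j(x_j)\ge0$ for all $j$. Thus each of $x_0,\ldots,x_k$ satisfies

$$1\le t+\frac{11\theta}\epsilon\big(\Phi(y)+Ks\big).\tag{18}$$

The numbers $t$, $\Phi(y)$, and $s$ are at most $\|x\|$, and $K\ge1$, so Eq. (15) follows. In cases B and C we may drop $\Phi(y)\le0$ from Eq. (18). The remaining inequality is affine in $x$, so it passes to convex combinations. ■

We can now prove the main result.

**Proposition 3 (Lower Bound for Three or More Sets)** *Let $m\ge3$ and $\eta\ge2$.*

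*(a) For every $k\ge1$, there is a problem in $\mathcal P_m(\eta)$, with polyhedral cones in $\Re^4$, on which every admissible run satisfies*

$$\|x_k-x^*\|^2\ge c\min\{1,\eta/k\}.$$

*(b) There is a problem in $\mathcal P_m(\eta)$, with closed convex cones in $\Re^4$, on which every admissible run satisfies*

$$\|x_k-x^*\|^2\ge c\min\Big\{1,\frac\eta{k\log^2(k+1)}\Big\},\qquad\forall\,k\ge1.$$

*If all $\beta_j\le2$, both bounds also hold with $x_k$ replaced by any convex combination of $x_0,\ldots,x_k$.*

*Proof.* We use problem (10) with three sets and $\epsilon=1$, and let any further sets be the whole space. We apply Lemma 6 in case A, or in case B for convex combinations.

(a) Take $\psi(\xi)=\xi/\sqrt k$ and $\xi_0=\kappa$. Then $K=206\sqrt k$, and the assertion follows from Eq. (15) and $\theta=\sqrt{2/\eta}$.

(b) Take $\psi(\xi)=\frac\kappa2\exp(2-2\kappa/\xi)$, with $\psi(0)=0$. Its derivative $(\kappa/\xi)^2\exp(2-2\kappa/\xi)$ increases from 0 to 1 on $[0,\kappa]$, so $\psi$ has the required properties.

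Given $k$, choose $\ell\ge1$ with $e^{2\ell-2}=\ell\sqrt k$, which is possible by continuity. Since $\log\ell\le\ell-1$, we have $\ell\le1+\frac12\log k$. For $\xi_0=\kappa/\ell$,

$$\frac1{\psi(\xi_0)}=400\,\ell\sqrt k,\qquad k\,\dot\psi(\xi_0)=\ell\sqrt k.$$

Hence $K=406\,\ell\sqrt k$, and Eq. (15) gives the bound. The problem does not depend on $k$, because $\xi_0$ enters only the analysis. ■

To summarize the upper and lower bounds, define

$$R_m(k,\eta)=\sup_{\mathcal P_m(\eta)}\ \inf_{\text{admissible runs}}\|x_k-x^*\|^2.$$

**Proposition 4 (Optimal Worst-Case Rates)** *For all $\eta\ge2$ and $k\ge1$,*

$$c\min\{1,\eta/k^2\}\le R_2(k,\eta)\le C\min\{1,\eta/k^2\},$$

$$c\min\{1,\eta/k\}\le R_m(k,\eta)\le C\min\{1,\eta/k\},\qquad m\ge3.$$

*Proof.* The lower bounds are Props. 2 and 3(a). The upper bounds follow from Prop. 1 and Lemma 3, whose stepsizes $4/(k+4)$ are admissible, and from the run that stays at $a$. ■

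### 4.3 Extension to Simultaneous Projections

Averaging several projections, as in [WCLG15], does not remove the obstruction. Proposition 3 remains true, with a smaller $c$, for constraint steps of the form

$$x_{k+1}=z_k-\sum_i\beta_{k,i}(z_k-\Pi_iz_k),\qquad\beta_{k,i}\in[0,2].$$

To see this, use case B and add the three corrections one at a time, all computed at $z_k$. Begin with the aligned index that has $r>10W$, if there is one. It satisfies Eq. (17). A costly correction satisfies Eq. (17) wherever it is added, since that part of the proof does not use the starting point. Any remaining correction has $\mu\le20W$, so it changes $\Phi$ by at least $-(2/3+\kappa)\mu\ge\mu/10-16W$.

Summing gives Eq. (17) for the total $\mu$, with $48W$ in place of $3W$. Lemma 6 then holds with 96 in place of 6 in the definition of $K$.

## 5 The Role of Reflection and Order for Two Sets

The same cones show that both features of the method in Prop. 1 matter. For random orders we use the sampling condition of [WaB15]: for some $\rho\in(0,1]$,

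$$\mathbf P(w_j=i\mid\mathcal F_j)\ge\rho/2,\qquad i=1,2,\quad j\ge0,\tag{19}$$

where $\mathcal F_j$ is the history before $w_j$ is drawn.

**Proposition 5 (Smaller Relaxations and Random Orders)** *Let $k\ge1$.*

*(a) For every $\eta\ge2$ and $\epsilon\in(0,1]$, there is a problem in $\mathcal P_2(\eta)$ on which every admissible run with all $\beta_j\le2-\epsilon$ satisfies*

$$\|x_k-x^*\|^2\ge c\,\epsilon^4\min\{1,\eta/k\}.$$

*(b) There is a problem in $\mathcal P_2(2)$ such that, for $x_0=a$, all deterministic $\alpha_j\in[0,1]$ and $\beta_j\in[0,2]$, and all random orders satisfying Eq. (19),*

$$\mathbf E\big[\|x_k-x^*\|^2\big]\ge c\rho^2/k.$$

*In both parts the sets are polyhedral cones in $\Re^3$.*

*Proof.* Use problem (10) with $m=2$, $\psi(\xi)=\xi/\sqrt k$, and $\xi_0=\kappa$.

(a) Apply Lemma 6 in case C, with $K\le206\sqrt k/\epsilon$.

(b) Take $\theta=\epsilon=1$, so that $g_1'g_2=1/2$ and $\|g_i\|^2=3/2$. At a point $z$ with $s\ge0$, let $r_1,r_2$ be the coefficients in Eq. (11), and let $S$ be their sum over the costly indexes. We claim that

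$$r_i\le40W+4S,\qquad i=1,2.\tag{20}$$

This is clear unless $i$ is aligned and $r_i>10W$. In that case let $l$ be the other index. Equations (11) and (12) for $i$ give

$$g_l'z\ge-W/2-\kappa r_i+(1/2-3\kappa/2)r_i\ge0.43\,r_i.$$

Equation (11) for $l$ and the inequality $g_l'\Pi_lz\le0$ give $g_l'z\le\frac32(1+\kappa)r_l$. Hence $r_i\le4r_l$. Either $l$ is costly, or $r_l\le10W$ by the remark after Eq. (13). This proves Eq. (20).

By Eqs. (16), (19), and (20), the $j$th constraint step satisfies

$$t-t^+\le81W+5\beta_jS,\qquad\mathbf E[s^+-s\mid\mathcal F_j]\ge\tfrac12\rho\,\psi(\xi_0)\beta_jS.$$

Define

$$\tilde H_j(x)=\Big(\frac{10}{\rho\,\psi(\xi_0)}+162j\,\dot\psi(\xi_0)\Big)s-(1-t).$$

The two preceding inequalities and $s^+\ge s$ give

$$\mathbf E[\tilde H_{j+1}(x_{j+1})\mid\mathcal F_j]\ge\tilde H_j(z_j)=(1-\alpha_j)\tilde H_j(x_j).$$

Since $\alpha_j$ is deterministic and $\tilde H_0(a)=0$, we obtain $\mathbf E[\tilde H_k(x_k)]\ge0$. The coefficient of $s$ in $\tilde H_k$ is at most $2162\sqrt k/\rho$. Therefore

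$$1\le\big(1+2162\sqrt k/\rho\big)\,\mathbf E\big[\|x_k\|\big],$$

and Jensen's inequality completes the proof. ■

## 6 Concluding Remarks

For best approximation with linearly regular sets, we have determined the best worst-case error of admissible runs of (2) up to absolute constants. Reaching a small squared error $\delta$ takes on the order of $\sqrt{\eta/\delta}$ steps with two sets, and $\eta/\delta$ steps with three or more. The upper bounds extend to all strongly monotone Lipschitz continuous mappings, with constants that depend on the mapping.

The lower bound for three sets concerns the form of the iteration. It does not cover momentum, stored multipliers, negative parameters, or stepsizes above $1/\sigma$. It also uses nonsmooth sets, so it does not exclude better rates for individual halfspaces or for sets with bounded curvature. We do not know whether a problem-independent schedule with negative parameters or longer steps can beat $1/k$ for three sets, nor the sharp dependence on $\epsilon$ and $\rho$ in Prop. 5.
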